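# The least dimension of stabilizing controllers for singularly perturbed transport–ODE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For singularly perturbed (SP) ODEs, and for a class of SP parabolic systems, there are stabilizing controllers whose dimension does not depend on the SP parameter $\varepsilon$. We determine how the least dimension $n_*(\varepsilon)$ grows for a slow scalar transport equation coupled at its boundary to a fast linear ODE. The fast subsystem is stabilizable and detectable, has nonzero control and measurement channels, and may be unstable or nonstandard. The controllers are continuous-time, linear and time-invariant, and may depend on $\varepsilon$ arbitrarily. Over the values of $\varepsilon$ for which stabilization is possible, we prove that $\sqrt{\varepsilon}\,n_*(\varepsilon)$ converges to a constant $\kappa$ given by a Nevanlinna–Pick problem. If an $H^\infty$ level of the fast subsystem is at most one, then $n_*(\varepsilon)$ is bounded. Otherwise $\kappa>0$ and $n_*(\varepsilon)\sim\kappa/\sqrt\varepsilon$. The second case occurs even when the reduced and boundary-layer systems are both stable and the whole fast state is measured. If transport is replaced by a stable reaction–diffusion equation, the dimension is bounded.

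**Index Terms.** Distributed parameter systems, singularly perturbed systems, finite-dimensional control, fundamental limitations, Nevanlinna–Pick interpolation.

## I. Introduction

Singularly perturbed (SP) systems describe processes with two time scales, whose ratio is a small parameter $\varepsilon$. For ODEs, the slow and fast subsystems can be stabilized separately, and the dimension of the combined controller does not depend on $\varepsilon$ [1], [2]. The theory also covers nonstandard systems, in which the fast matrix is singular [3].

For SP PDEs, stability with small $\varepsilon$ was studied for hyperbolic systems in [4] and for a wave equation coupled to an ODE in [5]. Backstepping designs were given in [6], [7]. Tang and Mazanti [8] showed that a slow transport equation coupled to a fast ODE can be unstable for small $\varepsilon$ although both limit subsystems are stable.

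Recently, Wang and Fridman [9] extended the finite-dimensional observer-based design of [10] to two coupled reaction–diffusion equations. With actuators and sensors on both equations, one observer dimension serves all small $\varepsilon$, even for unstable or nonstandard fast dynamics. They noted that the instability of [8] is absent from their class, and left other SP PDEs for future work. This raises a basic question. If the fast subsystem is stabilizable and detectable, can a controller of fixed dimension also remove the instability of [8]? If not, how many states are needed? Sufficient conditions, such as LMIs, cannot answer this, because a lower bound must hold for every controller.

In the fast time, transport is a delay of length $1/\varepsilon$. Finite-dimensional stabilizability of delay systems was established in [11]. Delay margins, with no restriction on the controller order, were studied by analytic interpolation in [12], [13]. We borrow three ideas from earlier work. The first is to differentiate a stable quasipolynomial until its delayed term disappears, which gave necessary stability conditions in [14], [15]. The second is the Hermite–Biehler inequality [16]. The third is the link between Padé approximation and characteristic roots of maximal multiplicity [17], [18].

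In this paper we answer the question for a scalar transport equation coupled to a stabilizable and detectable fast ODE with nonzero control and measurement channels. We consider all continuous-time linear time-invariant (LTI) controllers. The contributions are as follows.

- We find the exact leading term of the least dimension: $\sqrt\varepsilon\,n_*(\varepsilon)\to\kappa$ along the values of $\varepsilon$ that admit stabilization (Theorem 2). The constant $\kappa$ is computed from the fast subsystem alone.
- We show that $n_*(\varepsilon)$ is bounded if and only if an $H^\infty$ level $\gamma_*$ of the fast subsystem satisfies $\gamma_*\le1$. No growth rate between $O(1)$ and $\varepsilon^{-1/2}$ occurs.
- We give a lower bound for each fixed $\varepsilon$ (Theorem 1). In an example with two fast states and stable limit subsystems, every stabilizing controller needs at least 57 states at $\varepsilon=10^{-4}$. With diffusion in place of transport, the same example needs no control for small $\varepsilon$.

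To our knowledge, these are the first matching lower and upper bounds on controller dimension for SP PDEs. The fast subsystem here is finite-dimensional, so the system of [9] is not a special case.

*Notations:* $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $\partial=d/ds$. "The axis" is the imaginary axis. A function $f$ is real if $f(\bar s)=\overline{f(s)}$. It is Schur if it is analytic in $\mathbb C_+$ and $|f|\le1$ there. $\mathcal R$ is the principal ideal domain of real proper rational functions with no poles in $\overline{\mathbb C}_+$. The degree of a pair in $\mathcal R^2$ is the degree of its least common denominator. The letter $c$ denotes positive constants that may change from line to line.

## II. Lower bounds on the controller dimension

The argument has three steps. Subsection II-B turns the constraints imposed by the plant into interpolation conditions. Subsection II-C bounds the gain of a stable loop of given dimension. Subsection II-D shows that states placed at different frequencies cannot reinforce each other. The resulting bounds are collected in Subsection II-E.

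### A. Problem formulation

Consider the SP system
$$
\begin{aligned}
&z_t(x,t)+z_x(x,t)=0,\qquad x\in(0,1),\\
&\varepsilon\dot v(t)=Av(t)+B_1z(1,t)+B_2u(t),\\
&z(0,t)=C_1v(t)+D_{11}z(1,t)+D_{12}u(t),\\
&y(t)=C_2v(t)+D_{21}z(1,t).
\end{aligned}\tag{1}
$$
Here $z$ is scalar, $v\in\mathbb R^{n_f}$ with $n_f\ge1$, and the input $u$ and output $y$ are vectors. Actuators and sensors may thus act on both dynamics. We assume:

**(A1)** $(A,B_2)$ is stabilizable and $(A,C_2)$ is detectable.

**(A2)** Neither $C_1(sI-A)^{-1}B_2+D_{12}$ nor $C_2(sI-A)^{-1}B_1+D_{21}$ vanishes identically.

The matrix $A$ may be unstable or singular. Assumption (A2) excludes only those plants in which no controller affects the path from $z(1,t)$ to $z(0,t)$.

The controllers have the form
$$
\varepsilon\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy,\qquad x_c\in\mathbb R^n,\tag{2}
$$
with real matrices that may depend on $\varepsilon$ in any way. Let $n_*(\varepsilon)$ be the least $n$ for which some controller makes (1), (2) exponentially stable in $L^2(0,1)\times\mathbb R^{n_f+n}$. If there is none, put $n_*(\varepsilon)=\infty$.

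The ODE part of the closed loop has dimension $N=n_f+n$, input $z(1,t)$ and output $z(0,t)$. In the fast time $t/\varepsilon$, let $P$ be its characteristic polynomial and $T=Q/P$ its transfer function, with no cancellation. Then $\deg Q\le\deg P=N$. The characteristic function of the whole loop is
$$
F(s)=P(s)-Q(s)e^{-\tau s},\qquad \tau=1/\varepsilon.\tag{3}
$$
Exponential stability is determined by the spectrum [19]. It holds if and only if $F$ has no zeros in $\overline{\mathbb C}_+$ and $|T(\infty)|<1$. Equivalently,
$$
\inf_{s\in\overline{\mathbb C}_+}|F(s)|\,(1+|s|)^{-N}>0.\tag{4}
$$

### B. Reduction to an interpolation problem

Choose $K_0,L_0$ such that $A+B_2K_0$ and $A+L_0C_2$ are Hurwitz. Let $T_1\in\mathcal R$ be the function $T$ given by the observer-based controller with these gains, and put
$$
\begin{aligned}
T_2&=(C_1+D_{12}K_0)(sI-A-B_2K_0)^{-1}B_2+D_{12},\\
T_3&=C_2(sI-A-L_0C_2)^{-1}(B_1+L_0D_{21})+D_{21}.
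\end{aligned}
$$
Let $d_2$ and $d_3$ generate the ideals of $\mathcal R$ spanned by the entries of $T_2$ and $T_3$. Put $d=d_2d_3$, which is nonzero by (A2).

The zeros of $d$ in $\mathbb C_+$ are the invariant zeros there of the two channels in (A2). Let $m$ be their number, counted with multiplicity. We write $f\doteq g$ if $f-g$ vanishes at each of them, to at least its multiplicity.

The next lemma is the Youla parametrization [20] with a count of states. Its proof is given in Appendix A.

**Lemma 1.** *For every controller (2) there are $q,p\in\mathcal R$ with $q(\infty)\ne0$ such that*
$$
(P,Q)/(s+1)^N=(q,\;T_1q+dp).\tag{5}
$$
*Conversely, for any such $q,p$, some controller of dimension at most $\deg(q,p)+c$ satisfies (5) up to a unit factor of $\mathcal R$. The constant $c$ depends only on the plant matrices.*

In particular, $T\doteq T_1$ whenever $P$ does not vanish at the zeros of $d$ in $\mathbb C_+$. By (4) and (5), stabilization also requires
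$$
T_1(i\omega)e^{-i\omega/\varepsilon}\neq1\ \text{ if } d(i\omega)=0,\qquad |T_1(\infty)|<1\ \text{ if } d(\infty)=0.\tag{6}
$$
Let $\mathcal E$ be the set of $\varepsilon>0$ that satisfy (6). It is either empty or the complement of a discrete subset of $(0,\infty)$. Define
$$
\gamma_*=\min\{\|S\|_\infty:\ S\in H^\infty(\mathbb C_+),\ S\doteq T_1\}.\tag{7}
$$
In the regular case, where $d$ has no zeros on the axis or at infinity, $\mathcal E=(0,\infty)$. In that case $\gamma_*$ is the optimal $H^\infty$ level of the fast subsystem from $z(1,t)$ to $z(0,t)$.

We use three facts about Nevanlinna–Pick problems with finitely many conditions [21].

- The least norm of an interpolant is attained and depends continuously on the data.
- If it equals one, the interpolant of norm one is unique and is a finite Blaschke product.
- If it is less than one and the data are conjugate symmetric, there are real Blaschke interpolants of arbitrarily large finite degree.

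**Definition 1.** A *family* is a finite or countable set of pairs $(\nu_j,\omega_j)$, invariant under $\omega_j\mapsto-\omega_j$, with distinct real $\omega_j$, weights $\nu_j>0$ and finite *cost* $\sum_j\nu_j$. Put
$$
\Theta(s)=\exp\sum_j\frac{2\nu_j^2}{s-i\omega_j}.\tag{8}
$$
The family is *feasible* if $S\Theta\doteq T_1$ for some Schur function $S$. Define
$$
\kappa=\inf\Big\{\sum_j\nu_j:\ \text{the family is feasible}\Big\}.\tag{9}
$$

If the zeros $s_1,\dots,s_m$ of $d$ in $\mathbb C_+$ are simple, feasibility is the matrix inequality
$$
\left[\frac{1-w_a\bar w_b}{s_a+\bar s_b}\right]_{a,b=1}^m\ge0,\qquad w_a=\frac{T_1(s_a)}{\Theta(s_a)}.
$$

**Lemma 2.** *The constant $\kappa$ is finite, and $\kappa=0$ if and only if $\gamma_*\le1$. The infimum in (9) is unchanged if we require a finite family and $\|S\|_\infty<1$.*

*Proof.* For the single pair $(\nu,0)$, the interpolation data of $T_1/\Theta$ tend to zero as $\nu\to\infty$. Hence $\kappa<\infty$. If $\gamma_*\le1$, the empty family is feasible. If $\kappa=0$, then $\Theta\to1$ along a minimizing sequence, so $\gamma_*\le1$.

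Now take a feasible family and increase its weight at $\omega=0$ slightly. The new data are interpolated by $S(s)e^{-\delta/s}$ for some $\delta>0$. This Schur function is not a finite Blaschke product, so the least norm is now below one. It stays below one if we keep only a sufficiently large finite symmetric part of the family. ∎

### C. Gain of a stable loop of dimension $N$

For $k\ge0$ put
$$
H_k=(1+\partial/\tau)^kP,\qquad J_k=(1-\partial/\tau)^kQ,\qquad F_k=H_k-\tau^{-k}Q^{(k)}e^{-\tau s}.
$$

**Lemma 3.** *If (4) holds, then $F_k$ satisfies (4), and*
$$
\big|J_k(-s)-(-\tau)^{-k}P^{(k)}(-s)e^{-\tau s}\big|\le|F_k(s)|,\qquad s\in\overline{\mathbb C}_+.\tag{10}
$$

*Proof.* Let $\mathcal S$ be the set of functions (3), with complex polynomials of degree at most $N$, that satisfy (4). For $F\in\mathcal S$ put $F^\#(s)=e^{-\tau s}\overline{F(-\bar s)}$. The quotient $F^\#/F$ is bounded and analytic in $\mathbb C_+$ and has modulus one on the axis. Therefore
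$$
e^{-\tau x}|F(-x+i\omega)|\le|F(x+i\omega)|,\qquad x\ge0.
$$
Differentiating at $x=0$ gives $\operatorname{Re}(F'/F)\ge-\tau/2$ on the axis. Since $F'/F$ is bounded, this holds in $\overline{\mathbb C}_+$. Thus $|F+F'/\tau|\ge|F|/2$, and $1+\partial/\tau$ maps $\mathcal S$ into itself.

For $|\lambda|<1$ we have $F+\lambda F^\#\in\mathcal S$. Hence $(1+\partial/\tau)^k(F+\lambda F^\#)\in\mathcal S$, and this function has no zeros in $\overline{\mathbb C}_+$. Taking $\lambda=0$ gives the first claim. Varying $\lambda$ gives $|(1+\partial/\tau)^kF^\#|\le|F_k|$, which is (10). ∎

Take $k=N+1$ and write $H=H_{N+1}$, $J=J_{N+1}$. The delayed terms vanish. So $H$ is Hurwitz of degree $N$, and $|J|\le|H|$ on the axis. By the maximum principle,
$$
|J|\le|H|\quad\text{in }\overline{\mathbb C}_+.\tag{11}
$$

To return from $H,J$ to $P,Q$, we use the Bessel polynomial
$$
W_N(\zeta)=(1+\partial)^{-N-1}\zeta^N=\sum_{j=0}^N(-1)^j\frac{(N+j)!}{j!\,(N-j)!}\zeta^{N-j}.
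$$
Its zeros $\beta$ are simple, lie in $\mathbb C_+$ and satisfy $|\beta|<2N+2$ [22], [23]. Their sum is $N(N+1)$. Also $(1-\partial)^{-N-1}\zeta^N=\prod_\beta(\zeta+\bar\beta)$. Put
$$
\Pi_N(\zeta)=\prod_\beta\frac{\zeta+\bar\beta}{\zeta-\beta}=\prod_\beta\Big(1+\frac{2\operatorname{Re}\beta}{\zeta-\beta}\Big).\tag{12}
$$
Then $(-1)^N\Pi_N$ is the diagonal Padé approximant of $e^\zeta$. The function $W_N(\zeta)e^{\zeta/2}-W_N(-\zeta)e^{-\zeta/2}$ is a constant multiple of $\zeta^{N+1/2}I_{N+1/2}(\zeta/2)$, whose zeros are imaginary [24]. Hence
$$
(-1)^N\Pi_N(\zeta)e^{-\zeta}\ne1,\qquad\zeta\in\mathbb C_+.\tag{13}
$$

Walsh's coincidence theorem [25] states that each value of a symmetric multi-affine function at points of a closed half-plane is also taken with all arguments equal to one point of that half-plane. Apply it to the zeros of a Hurwitz polynomial $G$ of degree $N$ with leading coefficient $g_N$. For every power series $\Lambda$ in $\partial$ and every $s$, we obtain
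$$
(\Lambda G)(s)=g_N\,\Lambda\zeta^N\quad\text{at some }\zeta\text{ with }\operatorname{Re}\zeta\ge\operatorname{Re}s.\tag{14}
$$

**Proposition 1.** *Let (4) hold and put $x_N=2(N+1)/\tau$. Then $P$ has no zeros in $\operatorname{Re}s\ge x_N$, and*
$$
\ln|T(s)|\le\frac{2N(N+1)}{\tau(\operatorname{Re}s-x_N)},\qquad\operatorname{Re}s>x_N.\tag{15}
$$

*Proof.* By scaling we may take $\tau=1$. Let $\Lambda_\pm=(1\pm\partial)^{-N-1}$, so that $P=\Lambda_+H$ and $Q=\Lambda_-J$. The first claim follows from (14).

For $|\lambda|<1$, the polynomial $H-\lambda J$ is Hurwitz of degree $N$ by (11). By (14), $\Lambda_-H-\lambda Q$ has no zeros in $\overline{\mathbb C}_+$. So $|Q|\le|\Lambda_-H|$ there.

Fix $s$ with $\operatorname{Re}s>x_N$ and put $t=(\Lambda_-H)(s)/P(s)$. Then $(\Lambda_--t\Lambda_+)H$ vanishes at $s$. By (14), $t=\Pi_N(\zeta)$ for some $\zeta$ with $\operatorname{Re}\zeta\ge\operatorname{Re}s$. Since $|T(s)|\le|t|$, (12) gives (15). ∎

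### D. Localization in frequency

By (15), a gain that exceeds one by a fixed amount at a fixed point of $\mathbb C_+$ requires $N\ge c\sqrt\tau$. The exact constant requires a finer statement. The factor $N^2$ must be replaced by the sum of the squares of the numbers of poles that gather at each frequency.

**Proposition 2.** *Consider a sequence of real functions (3) satisfying (4), with $\tau\to\infty$ and $N/\sqrt\tau\to\bar\kappa<\infty$. Along a subsequence, $T\to S\Theta$ locally uniformly in $\mathbb C_+$. Here $S$ is Schur and $\Theta$ corresponds to a family of cost at most $\bar\kappa$.*

*Proof.* By (15) and Montel's theorem, we may assume that $T\to T_\infty$ locally uniformly. The function $T_\infty$ is bounded in every half-plane $\operatorname{Re}s\ge x>0$. If it is zero, there is nothing to prove.

Otherwise, pass to a subsequence along which $\tau^{-1/2}\sum_{P(a)=0}\delta_a$ converges vaguely to a measure $\nu$. This measure is conjugate symmetric and has mass at most $\bar\kappa$. By Proposition 1, it is supported in $\operatorname{Re}a\le0$. Thus, locally uniformly in $\mathbb C_+$,
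$$
\frac{P'(s)}{\sqrt\tau P(s)}\to h(s):=\int\frac{\nu(da)}{s-a},\qquad\operatorname{Re}h\ge0.
$$
Near a point where $T_\infty\ne0$, the quotient $T'/T$ stays bounded. So $Q'/(\sqrt\tau Q)\to h$ there as well.

Let $k/\sqrt\tau\to\alpha$ and $\sigma\sqrt\tau\to0$, with $\sigma\ge0$. We claim that, at every point of $\mathbb C_+$ where $T_\infty\ne0$,
$$
R(s):=\frac{J_k(s-\sigma)}{H_k(s+\sigma)}\to T_\infty(s)e^{-2\alpha h(s)}.\tag{16}
$$
Indeed, $H_k(s+\sigma)=\sum_j\lambda_jP^{(j)}(s)$, where $\lambda_j$ are the Taylor coefficients of $e^{\sigma\zeta}(1+\zeta/\tau)^k$. We have $\tau^{j/2}\lambda_j\to\alpha^j/j!$, with the bound $c^j/j!$. Since $P$ has no zeros in a fixed disc about $s$, we also have $\tau^{-j/2}P^{(j)}/P\to h^j$, with the bound $c^j$. Dominated convergence gives $H_k(s+\sigma)/P(s)\to e^{\alpha h(s)}$. In the same way, $J_k(s-\sigma)/Q(s)\to e^{-\alpha h(s)}$.

With $k=N+1$ and $\sigma=0$, (11) and (16) yield
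$$
\ln|T_\infty|\le2\bar\kappa\operatorname{Re}h\quad\text{in }\mathbb C_+.\tag{17}
$$
Near a given frequency, far fewer differentiations suffice. The next lemma makes this precise, and is proved in Appendix B.

**Lemma 4.** *For every $\omega_0\in\mathbb R$ and $\alpha>\nu(\{i\omega_0\})$, there is an open interval $I\ni\omega_0$ such that*
$$
\limsup_{x\downarrow0}\ \sup_{\omega\in I}\ \big(\ln|T_\infty|-2\alpha\operatorname{Re}h\big)(x+i\omega)\le0.
$$

As $x\downarrow0$, the measures $\pi^{-1}\operatorname{Re}h(x+i\omega)\,d\omega$ converge weakly to a finite measure $\hat\nu$ on $\mathbb R$. Its atoms are the atoms $\nu_j=\nu(\{i\omega_j\})$ of $\nu$ on the axis.

By (17), the measures $\pi^{-1}\ln^+|T_\infty(x+i\omega)|\,d\omega$ are bounded and tight as $x\downarrow0$. Let $\mu$ be a weak limit point. Apply the Poisson inequality to the bounded function $T_\infty(\cdot+x)$ and pass to the limit. This gives
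$$
\ln|T_\infty(s)|\le\int\operatorname{Re}\frac1{s-i\omega}\,\mu(d\omega).\tag{18}
$$

By Lemma 4, $\mu\le2\alpha\hat\nu$ on $I$. Letting $\alpha\downarrow\nu_j$ gives $\mu(\{\omega_j\})\le2\nu_j^2$. For every $\alpha>0$, the complement of $\{\omega_j\}_j$ is covered by countably many such intervals. Its $\mu$-measure is therefore at most $2\alpha\hat\nu(\mathbb R)$, and hence is zero. Now (18) shows that $T_\infty/\Theta$ is Schur for the family $(\nu_j,\omega_j)$. ∎

### E. Main lower bounds

Suppose that $s_0\in\mathbb C_+$ is a zero of $d$ with $\operatorname{Re}s_0>x_N$. Then $P(s_0)\ne0$, so $T(s_0)=T_1(s_0)$ and (15) applies at $s_0$.

Likewise, along any sequence of stabilizing controllers with $N=O(\sqrt\tau)$, we have $T\doteq T_1$ for large $\tau$. The family in Proposition 2 is then feasible. We have thus proved the following.

**Theorem 1.** *Consider (1) under (A1), (A2).*

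*1) Let $s_0\in\mathbb C_+$ be a zero of $d$ with $|T_1(s_0)|>1$. For every $\varepsilon>0$, every stabilizing controller (2) satisfies*
$$
2(N+1)\Big(1+\frac{N}{\ln|T_1(s_0)|}\Big)\ge\frac{\operatorname{Re}s_0}{\varepsilon},\qquad N=n+n_f.\tag{19}
$$

*2) $\liminf_{\varepsilon\to0}\sqrt\varepsilon\,n_*(\varepsilon)\ge\kappa$.*

## III. Controller construction

We now construct controllers that attain the bound of Theorem 1. Call $(X,Y)\in\mathcal R^2$ a *stable pair* if $X(\infty)\ne0$ and $\inf_{\overline{\mathbb C}_+}|X-Ye^{-\tau s}|>0$. The next lemma, proved in Appendix C, shows that the zeros of $d$ on the axis and at infinity cost only a bounded number of states.

**Lemma 5.** *Let $\varepsilon\in\mathcal E$, and let $(X,Y)$ be a stable pair of degree $n$ with $Y\doteq T_1X$. Then $n_*(\varepsilon)\le n+c$, where $c$ depends only on the plant matrices.*

### A. Bounded dimension for $\gamma_*\le1$

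If $m=0$, use the pair $(1,0)$. Otherwise, fix a real finite Blaschke product $S$ with $S\doteq T_1$. For the given $\tau$, choose distinct $\omega_1,\dots,\omega_m>0$ with $S(i\omega_j)e^{-i\tau\omega_j}\ne1$. Put
$$
\varrho_\eta(s)=\sum_{j=1}^m\frac{a_j(s+\eta)}{(s+\eta)^2+\omega_j^2}-1,
$$
and determine real $a_j$ from $\varrho_\eta\doteq0$.

At $\eta=0$ this linear system is nonsingular. Indeed, a nonzero solution of the homogeneous system would give a nonzero polynomial in $s^2$ of degree less than $m$ with $m$ zeros. So the $a_j$ exist and stay bounded as $\eta\downarrow0$.

Choose a compact neighborhood $U$ of the points $\pm\omega_j$ on which $\operatorname{Re}(S(i\omega)e^{-i\tau\omega})<1$. Fix $\eta>0$ so small that $\operatorname{Re}\varrho_\eta(i\omega)\le-1/2$ outside $U$. Let $Y=S(1+\delta\varrho_\eta)$ with $\delta>0$ small.

Outside $U$ we have $|Y(i\omega)|\le1-\delta/4$. On $U$, the function $Y$ is close to $S$. Hence $\operatorname{Re}(1-Ye^{-\tau s})$ has a positive lower bound on the axis, and therefore in $\overline{\mathbb C}_+$. The pair $(1,Y)$ is stable, satisfies $Y\doteq T_1$, and has degree at most $\deg S+2m$. By Lemma 5,
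$$
\sup_{\varepsilon\in\mathcal E}n_*(\varepsilon)<\infty.\tag{20}
$$

### B. Padé clusters for $\gamma_*>1$

Fix a finite family $(\nu_j,\omega_j)$ that is feasible with $\|S\|_\infty<1$. We shall place about $\nu_j\sqrt\tau$ poles near $i\omega_j$. They are arranged so that the loop there is exactly the Padé loop (13) in a suitable local coordinate. Throughout, $\tau$ is large and $\eta=\tau^{-2}$.

*Step 1: Interpolation.* There are a sign $\iota$ and a real Hurwitz polynomial $E_0$ of degree $\ell\ge2m$ such that
$$
S_0(s)=\iota E_0(-s)/E_0(s),\qquad S_0\Theta\doteq T_1.
$$
Let $b$ be a real analytic function close to $\Theta$ near the zeros of $d$ in $\mathbb C_+$. Consider the conditions
$$
\iota e^{-\tau\eta}E(-s-\eta)\,b(s+\eta)\doteq T_1(s)E(s+\eta)\tag{21}
$$
on a real polynomial $E$ of degree at most $\ell$. These are $m$ real linear equations.

In the limit $\tau\to\infty$, $b\to\Theta$, they are solved by $E_0$. They have rank $m$ in this limit, because the values and derivatives of $E$ at the zeros of $d$ and at their negatives can be prescribed independently. Let $E[b]$ be the orthogonal projection of $E_0$ onto the solution space of (21). Then $E[b]$ is continuous in $b$ and tends to $E_0$. In particular, it is Hurwitz of degree $\ell$. Put $S[b](s)=\iota E[b](-s)/E[b](s)$.

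*Step 2: Local coordinates.* Choose $r>0$ such that the discs $\Omega_j=\{|s-i\omega_j|<r\}$ have disjoint closures containing no zero or pole of $S_0$. Put
$$
\Theta_j(s)=e^{2\nu_j^2/(s-i\omega_j)},\qquad G_j=S_0\Theta/\Theta_j.
$$
The function $G_j$ is analytic and nonzero on $\overline\Omega_j$, and has modulus one on the axis.

Choose integers $n_j=\nu_j\sqrt\tau+O(1)$, equal for opposite frequencies. If $\omega_j=0$, then $G_j(0)=\pm1$, and we choose the parity so that $(-1)^{n_j}G_j(0)=1$. Define $\vartheta_j^0$ on $\Omega_j$ by
$$
e^{-\vartheta_j^0}=(-1)^{n_j}e^{-i\tau\omega_j}G_j.
$$
Take branches that are bounded uniformly in $\tau$ and conjugate symmetric. The latter means that $\vartheta^0_{j'}(\bar s)=\overline{\vartheta^0_j(s)}$ when $\omega_{j'}=-\omega_j$.

Let $\mathcal K$ be the set of conjugate symmetric collections $(\vartheta_j)$ such that $\vartheta_j$ is analytic in $\Omega_j$, is imaginary on the axis, and satisfies $|\vartheta_j-\vartheta_j^0|\le1$. This set is nonempty, convex and compact for locally uniform convergence. For $\vartheta\in\mathcal K$ put
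$$
\xi_j(s)=\tau(s-i\omega_j)+\vartheta_j(s).
$$
For $|s-i\omega_j|\le r/2$ we have $|\vartheta_j'|\le c$. So $\operatorname{Re}\xi_j(s)$ has the sign of $\operatorname{Re}s$ there.

Let $\beta$ be a zero of $W_{n_j}$, so that $|\beta|=O(\sqrt\tau)$. By Rouché's theorem, $\xi_j(s)=\beta$ has exactly one solution in $\Omega_j$. It is
$$
a_{j,\beta}=i\omega_j+(\beta+O(1))/\tau\in\mathbb C_+.
$$
By reflection, $-\bar a_{j,\beta}$ is the only solution of $\xi_j(s)=-\bar\beta$. Define
$$
b_j(s)=\prod_\beta\frac{s+\bar a_{j,\beta}}{s-a_{j,\beta}},\qquad b=\prod_jb_j,\qquad T=S[b]\,b.
$$

*Step 3: A fixed point.* All limits in this step are as $\tau\to\infty$ and are uniform on $\mathcal K$. We have
$$
\sum_\beta2\operatorname{Re}a_{j,\beta}=\frac{2n_j(n_j+1)+O(n_j)}{\tau}\to2\nu_j^2.
$$
Hence $b_j\to\Theta_j$ uniformly outside any fixed neighborhood of $i\omega_j$. In particular, $S[b]$ is defined.

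By (12), $\Pi_{n_j}(\xi_j)\to\Theta_j$ uniformly on $r/2\le|s-i\omega_j|<r$. The quotient $b_j/\Pi_{n_j}(\xi_j)$ is analytic in $\Omega_j$, so it tends to one there by the maximum principle. Therefore
$$
V_j:=\frac{T}{G_j\,\Pi_{n_j}(\xi_j)}\to1\quad\text{uniformly on }\Omega_j.
$$

The functions $V_j$ are conjugate symmetric, have modulus one on the axis, and depend continuously on $\vartheta$. With the principal logarithm, the map $(\vartheta_j)\mapsto(\vartheta_j^0-\ln V_j)$ therefore sends $\mathcal K$ continuously into itself. By the Schauder–Tychonoff theorem, it has a fixed point. At that point,
$$
T(s)e^{-\tau s}=(-1)^{n_j}\Pi_{n_j}(\xi_j(s))\,e^{-\xi_j(s)},\qquad s\in\Omega_j.\tag{22}
$$

*Step 4: Stability.* We show that $Te^{-\tau s}\ne1$ in $\mathbb C_+$. In the discs $|s-i\omega_j|\le r/2$, this follows from (22) and (13).

Outside the discs of radius $r/4$, the function $T$ is bounded uniformly in $\tau$ on a fixed half-plane $\operatorname{Re}s>-c$. It has modulus one on the axis. By Cauchy's estimate, outside the discs of radius $r/2$ we have
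$$
|T(s)|\le1+c\operatorname{Re}s<e^{\tau\operatorname{Re}s},\qquad s\in\mathbb C_+.
$$

Write $T=Q/P$ with $P=E[b]\prod_{j,\beta}(s-a_{j,\beta})$, which has degree $N=\ell+\sum_jn_j$. The polynomials $P$ and $Q$ are real and have no common zero in $\mathbb C_+$. Hence $P-Qe^{-\tau s}$ has no zeros in $\mathbb C_+$. Put
$$
(X,Y)=\big(P(s+\eta),\ e^{-\tau\eta}Q(s+\eta)\big)/(s+1)^N.
$$
Then $X-Ye^{-\tau s}$ has no zeros in $\overline{\mathbb C}_+$, and $|Y(\infty)|<|X(\infty)|$. So the pair is stable. By (21), $Y\doteq T_1X$. Lemma 5 gives, for small $\varepsilon\in\mathcal E$,
$$
n_*(\varepsilon)\le\varepsilon^{-1/2}\sum_j\nu_j+O(1).\tag{23}
$$

### C. Main results

By Lemma 2, the cost in (23) can be taken arbitrarily close to $\kappa$. Combining (20) and (23) with Theorem 1, we arrive at the following.

**Theorem 2.** *Consider (1) under (A1), (A2), with controllers (2). Let $\mathcal E$, $\gamma_*$ and $\kappa$ be given by (6), (7) and (9). For $\varepsilon\notin\mathcal E$, no stabilizing controller exists. If $\mathcal E$ is nonempty, then*
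$$
\lim_{\varepsilon\to0,\ \varepsilon\in\mathcal E}\sqrt\varepsilon\;n_*(\varepsilon)=\kappa,
$$
*and exactly one of the following holds:*

*1) $\gamma_*\le1$, and $n_*(\varepsilon)$ is bounded on $\mathcal E$.*

*2) $\gamma_*>1$, and $n_*(\varepsilon)\sim\kappa\,\varepsilon^{-1/2}$ on $\mathcal E$, with $0<\kappa<\infty$.*

**Corollary 1.** *Suppose, in addition, that $d$ has exactly one zero $s_0$ in $\mathbb C_+$, and that it is simple. Then $\gamma_*=|T_1(s_0)|$ and*
$$
\kappa=\sqrt{\tfrac12\,s_0\ln^+|T_1(s_0)|}.
$$

*Proof.* The zero is real, and feasibility means $|\Theta(s_0)|\ge|T_1(s_0)|$. We have $\ln|\Theta(s_0)|\le2(\sum_j\nu_j)^2/s_0$, with equality for a single pair $(\nu,0)$. ∎

**Remark 1.** In the regular case with $\gamma_*<1$, a single $H^\infty$ controller works for all $\varepsilon$ by the classical small-gain theorem. Theorem 2 shows that knowledge of $\varepsilon$ and any fixed number of extra states add only the borderline case $\gamma_*=1$.

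**Remark 2.** Theorem 2 concerns exponential stability at each $\varepsilon$. It makes no claim about decay rates or robustness margins uniform in $\varepsilon$. The lower bounds therefore persist when such requirements are added.

The next statement shows that the growth is caused by transport. It agrees with the fixed observer dimension found in [9].

**Proposition 3.** *Assume (A1), (A2). In (1), replace the transport equation by $z_t=z_{xx}-\rho z$ with $\rho>0$ and $z_x(1,t)=0$. Replace $z(0,t)$ in the boundary condition by $-z_x(0,t)$. Then $n_*(\varepsilon)$ is bounded over all sufficiently small $\varepsilon$ for which it is finite.*

*Proof.* The closed loop generates an analytic semigroup with compact resolvent. Criterion (4) holds with $e^{-\tau s}$ replaced by
$$
g(s)=\frac1{\sqrt{\tau s+\rho}\,\sinh\sqrt{\tau s+\rho}}.
$$
On $\overline{\mathbb C}_+$, this function is bounded uniformly in $\tau$ and tends to zero as $\tau|s|\to\infty$.

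Fix $S\in\mathcal R$ with $S\doteq T_1$ and $S(0)=0$. Then $\|Sg\|_\infty\to0$, so the pair $(1,S)$ is stable for large $\tau$. If $n_*(\varepsilon)<\infty$, then (5) gives $T_1g\ne1$ at the zeros of $d$ on the axis. The proof of Lemma 5 now applies with this $g$. Its conditions at infinity are not needed, because $g$ vanishes there. ∎

## IV. Numerical examples

First, consider the transport equation in (1) with
$$
\begin{aligned}
&\varepsilon\dot v_1=-v_1+v_2+\theta z(1,t)+u,\\
&\varepsilon\dot v_2=-v_2-\theta z(1,t)-2u,\\
&z(0,t)=v_1,\qquad y=[v_1,\ v_2,\ z(1,t)]^{\mathrm T}.
\end{aligned}\tag{24}
$$
The fast matrix is Hurwitz. For $u=0$, the reduced system has the boundary condition $z(0,t)=0$, so its solutions vanish in finite time. Taking $K_0=0$ and $L_0=0$, we find
$$
T_1=\frac{\theta s}{(s+1)^2},\qquad d=\frac{s-1}{(s+1)^2},\qquad\mathcal E=(0,\infty),\qquad\gamma_*=\frac{|\theta|}4.
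$$
Thus $n_*(\varepsilon)$ is bounded for $|\theta|\le4$. For $|\theta|>4$,
$$
n_*(\varepsilon)\sim\sqrt{\frac{\ln(|\theta|/4)}{2\varepsilon}}.
$$
Table I evaluates (19) and the asymptotic formula for $\theta=8$.

**Table I.** System (24) with $\theta=8$.

| $\varepsilon$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| Lower bound (19) on $n_*(\varepsilon)$ | 4 | 16 | 57 | 586 |
| $\kappa/\sqrt\varepsilon$ | 5.9 | 18.6 | 58.9 | 588.7 |

Replacing $u$ by $u-v_1$ in (24) makes the fast matrix singular. Since $v_1$ is measured, this nonstandard system has the same $n_*(\varepsilon)$. By contrast, with the diffusion of Proposition 3, system (24) is stable for small $\varepsilon$ with $u=0$, because $T_1(0)=0$.

The second example shows why nonzero frequencies appear in (9). Let $d$ have only the simple zeros $a\pm i\omega$ in $\mathbb C_+$, and let $|T_1(a+i\omega)|=\gamma>1$. Keep $a$ and $\gamma$ fixed and let $\omega\to\infty$.

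If $2\nu^2>a\ln\gamma$, the family $(\nu,\pm\omega)$ has a positive definite Pick matrix for large $\omega$. Conversely, in a family of bounded cost $k$, the frequencies above $\omega/2$ carry weight at most $k/2$. Hence
$$
\ln|\Theta(a+i\omega)|\le k^2/(2a)+o(1).
$$
It follows that $\kappa\to\sqrt{2a\ln\gamma}$, twice the value for one real zero. A single cluster at zero frequency would have a cost of order $\omega$.

## V. Conclusions

We determined the asymptotic least dimension of stabilizing LTI controllers for a slow transport equation coupled to a stabilizable and detectable fast ODE. Where stabilization is possible, this dimension is bounded if $\gamma_*\le1$ and is asymptotic to $\kappa/\sqrt\varepsilon$ otherwise. Stability of both limit subsystems therefore does not imply the existence of a controller of fixed dimension. Infinite-dimensional fast subsystems, several transport channels, and sampled-data or time-varying controllers are not covered and remain for future research.

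## Appendix

### A. Proof of Lemma 1

Augment the fast subsystem with
$$
\varepsilon\dot{\hat v}=A\hat v+B_2u-L_0y_0,\qquad y_0=y-C_2\hat v,\qquad u=K_0\hat v+u_0.
$$
The augmented ODE is stable. Its transfer matrix from $(z(1,t),u_0)$ to $(z(0,t),y_0)$ is $\left[\begin{smallmatrix}T_1&T_2\\T_3&0\end{smallmatrix}\right]$.

Close the loop by $u_0=\Phi y_0$, where $\Phi$ has a realization with characteristic polynomial $q_0$ of degree $n'$. This multiplies the characteristic polynomial by $q_0$ and gives $T=T_1+T_2\Phi T_3$. For $q=q_0/(s+1)^{n'}$, the entries of $q\Phi$ lie in $\mathcal R$. So $qT-T_1q\in d\mathcal R$, which gives (5) up to a unit factor.

Every controller (2) arises in this way, up to additional stable modes. To see this, let $\Phi$ contain the copy
$$
\varepsilon\dot{\tilde v}=(A+B_2K_0)\tilde v+B_2u_0-L_0y_0
$$
of the observer. Feed $y_0+C_2\tilde v$ to (2), and subtract $K_0\tilde v$ from its output to obtain $u_0$. The error $\tilde v-\hat v$ is autonomous and stable. Hence $T$ is unchanged, and $P$ is multiplied by a Hurwitz polynomial. Absorbing unit factors into $q$ and $p$ proves the first claim.

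For the converse, fix a column $\phi_2$ and a row $\phi_3$ over $\mathcal R$ with $T_2\phi_2=d_2$ and $\phi_3T_3=d_3$. Write $(q,p)=(q_0,p_0)/\delta_0$, where $\delta_0$ is Hurwitz of degree $\deg(q,p)$. Realize $p_0/q_0$ with $\deg q_0=\deg\delta_0$ states. Realize $\Phi=\phi_2(p_0/q_0)\phi_3$ as a cascade, with fixed stable realizations of $\phi_2$ and $\phi_3$. Then $T=T_1+dp/q$, and $P$ is $q_0$ times a Hurwitz polynomial. ∎

### B. Proof of Lemma 4

Choose $r\in(0,1/2)$ such that $\nu_r:=\nu(\{|a-i\omega_0|\le4r\})<\alpha$. Put
$$
k=\lceil\alpha\sqrt\tau\rceil,\qquad\sigma=\frac1{\sqrt\tau\ln\tau},\qquad L=\tfrac12\sqrt\tau\ln\tau.
$$
Note that $N\ln\ln\tau=o(L)$. We repeatedly use Bernstein's inequality: enlarging a disc concentrically by a factor $K$ multiplies the maximum modulus of a polynomial of degree at most $N$ by at most $K^N$.

Let $\|\cdot\|$ be the maximum modulus on $|s-i\omega_0|\le4$, and scale $P,Q$ so that $\|P\|=1$. By (15), $|Q|\le c$ on $|s-2-i\omega_0|\le1$. Hence $\|Q\|\le e^{O(N)}$. Cauchy's estimate gives
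$$
\tau^{-k}\big(|P^{(k)}(s)|+|Q^{(k)}(s)|\big)\le k!\,\tau^{-k}e^{O(N)}=e^{-(\alpha+o(1))L},\qquad|s-i\omega_0|\le3.\tag{25}
$$

*Step 1: A lower bound on $H_k$.* We claim that, uniformly in $s$,
$$
|H_k(s)|\ge e^{-(\nu_r+o(1))L}\qquad\text{for }\operatorname{Re}s\ge\sigma,\ \ |s-i\omega_0|\le2r.\tag{26}
$$
Fix such an $s$. Let $M(\rho)$ be the maximum of $|H_k|$ on the disc of radius $\rho$ about $s$. Put $\rho_0=2(N+k)/\tau$, which is of exact order $\tau^{-1/2}$.

Write $P=P_1P_2$, where $P_1$ is monic and contains the zeros with $|a-i\omega_0|\le4r$. Then $\deg P_1\le(\nu_r+o(1))\sqrt\tau$. Since $\|P_1\|\le6^N$, we have $\|P_2\|\ge6^{-N}$. The zeros of $P_2$ lie at distance at least $r$ from the disc $|s'-i\omega_0|\le3r$, so $|P_2|\ge e^{-O(N)}$ on that disc. A monic polynomial of degree $j$ reaches modulus $\rho_0^{\,j}$ on every closed disc of radius $\rho_0$. Hence
$$
\max_{|s'-s|\le\rho_0}|P(s')|\ge e^{-(\nu_r+o(1))L}.
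$$

On the other hand,
$$
P=\sum_{j=0}^N\binom{k+j-1}{j}(-\tau)^{-j}H_k^{(j)}.
$$
By Cauchy's estimate, the same maximum is at most $\sum_j2^{-j}M(2\rho_0)\le2M(2\rho_0)$. Since $\rho_0/\sigma=O(\ln\tau)$, Bernstein's inequality yields
$$
M(\sigma)\ge e^{-(\nu_r+o(1))L}.
$$

The disc of radius $\sigma$ about $s$ lies in $\overline{\mathbb C}_+$. On it, (25) and $\nu_r<\alpha$ give $|F_k-H_k|\le2^{-N-1}M(\sigma)$. By Lemma 3, $\ln(2M(\sigma)/|F_k|)$ is therefore positive and harmonic in this disc. Since $M(\sigma/2)\ge2^{-N}M(\sigma)$, this function is at most $(N+2)\ln2$ at some point within $\sigma/2$ of $s$. Harnack's inequality gives $|F_k(s)|\ge8^{-N-2}M(\sigma)$. Using (25) once more proves (26).

*Step 2: Three bounds on $R$.* By (26), the function $R$ in (16) is analytic on the closed triangle
$$
\Delta=\{x+i\omega:\ x\ge0,\ x+|\omega-\omega_0|\le r\}.
$$

(a) On the side $x=0$, we have $|R|\le1+o(1)$. To see this, apply (10) at $\sigma+i\omega$ and use that the polynomials are real. By (25) and (26), both terms containing $\tau^{-k}$ are $o(|H_k(\sigma+i\omega)|)$.

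(b) On all of $\Delta$, we have $\ln|R|\le cL$. This follows from (26) and the Cauchy estimate $|J_k(s-\sigma)|\le\|Q\|\sum_j(k/\tau)^j$.

(c) For $x=\operatorname{Re}s\ge2x_N$, we have $\ln|R(s)|\le c/x$. Indeed, (15) gives $|Q|\le K|P|$ on $\operatorname{Re}s'\ge x$, with $K=e^{c/x}$. The Gauss–Lucas theorem, applied to $Q-\lambda P$ with $|\lambda|>K$, gives
$$
|Q^{(j)}(s)|\le K|P^{(j)}(s)|\le K(2N/x)^j|P(s)|.
$$
Hence
$$
|J_k(s-\sigma)|\le Ke^{2N(\sigma+k/\tau)/x}|P(s)|\le e^{c/x}|P(s)|.
$$
If a polynomial $G$ has all its zeros in $\operatorname{Re}s\le x_N$, then $\operatorname{Re}(G'/G)\ge0$ for $\operatorname{Re}s>x_N$. So neither $1+\partial/\tau$ nor the shift by $\sigma$ decreases $|G|$ in that half-plane. Thus $|H_k(s+\sigma)|\ge|P(s)|$, which proves (c).

*Step 3: The maximum principle.* For $x\le2x_N$ we have $x^{-2}\ge c\tau$, and $L=o(\tau)$. So (b) and (c) give $\ln|R|\le c/x^2$ on the two slanted sides of $\Delta$.

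Put $y_\pm=r\pm(\omega-\omega_0)$ and
$$
\Psi(x+i\omega)=\sum_\pm\frac{2xy_\pm}{(x^2+y_\pm^2)^2}.
$$
This function is harmonic and nonnegative inside $\Delta$, and is at least $1/(2x^2)$ on the slanted sides. The two corners on the axis are covered by (a) and the continuity of $R$. The maximum principle yields $\ln|R|\le o(1)+c\Psi$ inside $\Delta$.

Letting $\tau\to\infty$ and using (16), we obtain
$$
\ln|T_\infty|-2\alpha\operatorname{Re}h\le c\Psi
$$
inside $\Delta$. Finally, $\Psi\to0$ as $x\downarrow0$, uniformly for $|\omega-\omega_0|\le r/2$. ∎

### C. Proof of Lemma 5

Write $g=e^{-\tau s}$ and normalize $X(\infty)=1$. Stability gives $|Y(\infty)|<1$. Let $Z$ be the set of zeros of $d$ on the axis. Let $l\ge1$ bound the multiplicities of the zeros of $d$ on $Z$ and at infinity.

If $d(\infty)=0$, put $p_1=0$. Otherwise, put $p_1=-T_1(\infty)/d(\infty)$. Consider auxiliary pairs
$$
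(X_1,Y_1)=(q_1,\ T_1q_1+dp_1),\qquad q_1\in\mathcal R,\quad q_1(\infty)=1,
$$
where $q_1$ has denominator $(s+1)^{|Z|}$. By (6), $|Y_1(\infty)|<1$. Also by (6), we can choose $q_1$ so that $X_1-Y_1g$ takes any conjugate symmetric values on $Z$.

First take any auxiliary pair, and replace $(X,Y)$ by
$$
\frac{(X,Y)+\eta s\,(X_1,Y_1)}{1+\eta s}.
$$
As $|s|\to\infty$ in $\overline{\mathbb C}_+$, uniformly in $\eta>0$, the first component tends to one. The second approaches the disc with diameter $[Y(\infty),Y_1(\infty)]$, which lies in the open unit disc. On bounded sets, the new pair tends to the old one as $\eta\downarrow0$. So the new pair is stable for small $\eta$. It still satisfies $Y\doteq T_1X$, and it has the same value at infinity as every auxiliary pair.

Next choose an auxiliary pair for which $U_1=X_1-Y_1g$ equals $U=X-Yg$ on $Z$. Then $U_1-U$ vanishes on $Z$ and tends to zero at infinity. For a new parameter $\eta>0$, put
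$$
\psi(s)=(1+\eta s)^{-l}\prod_{a\in Z}\Big(\frac{s-a}{s-a+\eta}\Big)^l,\qquad(\tilde X,\tilde Y)=\psi\,(X,Y)+(1-\psi)(X_1,Y_1).
$$
We have $|\psi|\le1$ on $\overline{\mathbb C}_+$. As $\eta\downarrow0$, $\psi\to1$ uniformly on compact subsets of $\overline{\mathbb C}_+\setminus Z$. Hence
$$
\tilde X-\tilde Yg=U+(1-\psi)(U_1-U)\to U
$$
uniformly, and $(\tilde X,\tilde Y)$ is stable for small $\eta$.

The factor $\psi$ cancels the poles of $(Y-T_1X)/d$ on $Z$ and at infinity. Therefore $p=(\tilde Y-T_1\tilde X)/d$ belongs to $\mathcal R$. Each operation raised the degree by an amount that depends only on the plant matrices. Applying Lemma 1 to $(\tilde X,p)$ completes the proof. ∎
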